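# Conic robust counterparts of concave–convex polynomial constraints: existence in degree two and failure in degree three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust constraints that are concave in the uncertain parameters and convex in the optimization variables are commonly solved by rewriting them, or their duals, in conic form. We determine for which degrees this is always possible when the constraint function is a polynomial, and the uncertainty set and the domain are compact, full-dimensional and semidefinite representable. If the degree is at most two in each group of variables, the robust counterpart has an explicit semidefinite formulation. The same holds for SOS-concave and SOS-convex polynomials of any degree. In degree three, reformulation can be impossible. For all large $n$ we construct a constraint that is quadratic in $n$ uncertain parameters and cubic on a spectrahedral domain, whose robust counterpart has no exact representation of any size with semidefinite, exponential and power cones. This happens for every compact convex uncertainty set with nonempty interior, although each nominal constraint is semidefinite representable and each worst-case problem has a concave quadratic objective. Variants are affine in either group of variables, and no finite list of additional o-minimal cones covers all $n$. Finally, for closed semidefinite representable cones of convex polynomials that contain the affine functions and are invariant under translation and dilation, we show that affine uncertainty preserves semidefinite representability exactly when all nonnegative members are sums of squares.

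**Keywords:** robust optimization; conic representability; conjugate functions; sums of squares

**MSC classification:** 90C17, 90C22, 90C25

## 1 Introduction

Reformulation is the main tool of robust optimization. A constraint $f(a,x)\le 0$ that must hold for infinitely many $a$ is replaced by finitely many conic constraints in additional variables. When $f$ is concave in $a$ and convex in $x$, there are two general recipes. Ben-Tal et al. (2015) dualize the maximization over $a$. Gorissen et al. (2022) dualize the minimization over $x$, and remove the resulting bilinear terms by a perspective substitution. Both recipes need a conjugate of $f$ in one argument, regarded as a function of both arguments. Gorissen et al. (2022) compute many such conjugates, and note with surprise that these often stay conic representable when $a$ turns from a parameter into a variable. Juditsky and Nemirovski (2022) and Schiele et al. (2024) provide a calculus and software for functions with a conic representation.

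In this paper we ask whether this phenomenon is general. Suppose that the nominal constraint (fixed $a$) and the worst-case problem (fixed $x$) both have semidefinite formulations. Must the robust counterpart have a conic formulation? We answer this question for polynomials, and distinguish three settings:

1. **Constraints of degree two.** Exact formulations are known for several families of uncertain quadratic constraints (Goldfarb and Iyengar 2003, Ben-Tal et al. 2009). They are also known for SOS-convex constraints that depend affinely on the uncertain parameters (Jeyakumar et al. 2015, Gorissen et al. 2022; see also Jiang et al. 2026). We give one formulation for all concave–convex polynomials of degree at most two in each argument, and for all SOS-concave and SOS-convex polynomials. This part is a short combination of tools of Lasserre (2009) and Helton and Nie (2010).

2. **Constraints of degree three.** A cubic polynomial is semidefinite representable where its Hessian is positive semidefinite (Ahmadi and Zhang 2022). The nominal and worst-case problems therefore still have small semidefinite formulations. Our main result is that the robust counterpart may have no conic formulation at all.

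   Convex semialgebraic sets without a semidefinite representation were discovered by Scheiderer (2018). Further examples are the separable states (Fawzi 2021), the copositive cone (Bodirsky et al. 2022) and certain hyperbolicity cones (OpenAI 2026). We use Scheiderer's local obstruction. The new step is to produce this obstruction with a single concave–convex constraint whose nominal and worst-case problems are both representable. To our knowledge, no such polynomial constraint was known.

3. **Classes of convex polynomials.** Convex forms need not be sums of squares (Blekherman 2009, Saunderson 2023). We show that, for classes that are invariant under translation and dilation, this is the only reason why affine uncertainty can destroy semidefinite representability.

The contributions of this paper are the following:

1. For SOS-concave and SOS-convex polynomials and any compact convex uncertainty set, we reduce the robust constraint to two linear matrix inequalities (LMIs) and one robust linear constraint (Theorem 1).

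2. In every sufficiently large dimension, we construct cubic constraints whose robust counterparts have no exact representation with semidefinite cones and o-minimal cones of small dimension. The same failure occurs for the conjugate that the dual approach requires (Theorem 2).

3. For compact, full-dimensional, semidefinite representable sets, this settles all pairs of positive degrees: a semidefinite counterpart always exists if and only if both degrees are at most two (Corollary 1).

4. We characterize the invariant, closed, semidefinite representable cones of convex polynomials for which affine uncertainty always gives a semidefinite counterpart (Theorem 3).

**Notations.**

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The support function of $U$ is $\delta^*(w|U)=\sup_{a\in U}w^Ta$. A *form* is a homogeneous polynomial, and SOS stands for sum of squares of polynomials.

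A set $S$ is *represented* by a cone $K$ if $S=\{x:\exists u,\ z(x,u)\in K\}$ for an affine map $z$. It is *semidefinite representable* (SDr) if $K$ is a finite product of positive semidefinite cones.

We call $S$ *$r$-representable* if $K$ is a finite product of positive semidefinite cones of any order and closed convex cones of dimension at most $r$, all definable in one o-minimal expansion of the real field. The exponential cone and all three-dimensional power cones are definable in such a structure (Wilkie 1996). Hence every model built from linear, second order, semidefinite, exponential and power cones describes a 3-representable set.

## 2 General Framework

Let $U\subset\mathbb R^L$ be nonempty, compact and convex, let $X\subset\mathbb R^N$ be convex, and let $f$ be a polynomial. We study the set
$$
\text{(RC)}\qquad S(f,U,X)=\{x\in X:\ f(a,x)\le 0\quad\forall a\in U\}.
$$
We call $f$ *concave–convex* if it is concave on $U$ for each $x\in X$ and convex on $X$ for each $a\in U$. It has *degrees $(j,k)$* if its degree is at most $j$ in $a$ and at most $k$ in $x$.

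A polynomial $g$ is *tangentially SOS* on $X$ if, for each $\bar x\in X$, the polynomial
$$x\mapsto g(x)-g(\bar x)-\nabla g(\bar x)^T(x-\bar x)$$
is SOS. Convex quadratics have this property. So do all SOS-convex polynomials (Helton and Nie 2010, Lemma 8).

**Theorem 1** *Let $f$ have degrees $(2j,2k)$. Assume that $f(a,\cdot)$ is tangentially SOS on $X$ for each $a\in U$, and that $-f(\cdot,x)$ is tangentially SOS on $U$ for each $x\in X$. Then $x\in X$ belongs to (RC) if and only if there are $w_0\in\mathbb R$, $w\in\mathbb R^L$ and a linear functional $\lambda$ on the polynomials $g(\xi)$ of degree at most $2k$, such that*
$$\lambda(1)=1,\qquad \lambda(\xi_i)=x_i\quad\forall i,\qquad \lambda(g^2)\ge0\quad\text{whenever }\deg g\le k,\tag{1}$$
$$a\mapsto w_0+w^Ta-\lambda\big(f(a,\cdot)\big)\ \text{ is SOS},\tag{2}$$
$$w_0+\delta^*(w|U)\le0.\tag{3}$$
*Conditions (1) and (2) are expressed by linear equations and by LMIs of orders $\binom{N+k}{k}$ and $\binom{L+j}{j}$. In particular, (RC) is SDr if $U$ and $X$ are SDr.*

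**Proof.** Suppose that (1)–(3) hold, and let $a\in U$. The polynomial $f(a,\cdot)$ minus its tangent at $x$ is SOS. Applying $\lambda$ to it gives $f(a,x)\le\lambda(f(a,\cdot))$. By (2) and (3), the right hand side is at most $w_0+w^Ta\le 0$.

Conversely, let $x$ belong to (RC), and let $\lambda$ be evaluation at $x$. Let $\bar a$ maximize $f(\cdot,x)$ over $U$, and let $w_0+w^Ta$ be the tangent of $f(\cdot,x)$ at $\bar a$. Then (2) holds by assumption. Optimality of $\bar a$ gives $\delta^*(w|U)=w^T\bar a$, so the left hand side of (3) equals $f(\bar a,x)\le0$.

The LMIs are the moment matrix of $\lambda$ and a Gram matrix for (2). If $U$ is SDr, then so is (3), by conic duality. ■

If $U$ and $X$ have nonempty interior, every concave–convex polynomial of degrees $(2,2)$ satisfies the assumptions. The two LMIs then have orders $N+1$ and $L+1$.

**Example 1** *The biquadratic form of Choi (1975),*
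$$B(a,x)=2\sum_{i=1}^3a_i^2(x_i^2+x_{i+1}^2)-(a^Tx)^2\qquad(x_4=x_1),$$
*satisfies $0\le B\le2|a|^2|x|^2$ but is not SOS. Let $U$ lie in the unit ball. Then $f=2|x|^2-B(a,x)+a^Tx-1$ is concave–convex. Define the linear map $M$ into symmetric matrices by $a^TM(xx^T)a=B(a,x)$. The robust counterpart is (3) together with*
$$Y\succeq xx^T,\qquad\begin{pmatrix}w_0+1-2\operatorname{tr}Y&\frac12(w-x)^T\\ \frac12(w-x)&M(Y)\end{pmatrix}\succeq0 .$$

Theorem 1 also covers the dual approach. For compact $X$, that approach uses the conjugate
$$f^*(a,u)=\max_{x\in X}\{u^Tx-f(a,x)\}.$$
The inequality $f^*(a,u)\le\tau$ is a robust constraint on $(a,u,\tau)$, in which $x$ plays the role of the uncertain parameter. The assumptions of Theorem 1 are symmetric under this exchange. Hence, under these assumptions, $f^*$ has an SDr epigraph jointly in $(a,u)$ when $U$ and $X$ are compact and SDr.

## 3 Constraints of Degree Three

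We first recall that the nominal and worst-case problems remain semidefinite in degree three. We then show that the robust counterpart does not.

### 3.1 The nominal and worst-case problems

The following formulation is essentially due to Ahmadi and Zhang (2022). Let
$$h(x)=c+l^Tx+\tfrac12x^TQx+\tfrac16T[x,x,x],$$
with $Q$ and $T$ symmetric. Let $T[Y]$ be the vector with entries $\sum_{jk}T_{ijk}Y_{jk}$.

**Proposition 1** *If $\nabla^2h(x)\succeq0$, then $h(x)\le t$ if and only if there are $Y$ and $\tau$ with*
$$Y\succeq xx^T,\qquad\begin{pmatrix}\nabla^2h(x)&Qx+T[Y]\\ (Qx+T[Y])^T&\langle Q,Y\rangle+\tau\end{pmatrix}\succeq0,\qquad c+l^Tx+\tfrac12\langle Q,Y\rangle+\tfrac16\tau\le t .$$

**Proof.** For necessity, take $Y=xx^T$ and $\tau=T[x,x,x]$. The block matrix then equals $(I\ \ x)^T\nabla^2h(x)(I\ \ x)$.

For sufficiency, put $\Delta=Y-xx^T$. Evaluating the block matrix at $(-x,1)$ gives
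$$\langle Q,\Delta\rangle-2x^TT[\Delta]+\tau-T[x,x,x]\ge0.$$
Adding $2\langle\nabla^2h(x),\Delta\rangle\ge0$ yields $3\langle Q,\Delta\rangle+\tau-T[x,x,x]\ge0$. So the left hand side of the last constraint is at least $h(x)$. ■

Consequently, for a concave–convex $f$ of degrees $(3,3)$ on full-dimensional sets, each nominal constraint needs only two LMIs of order $N+1$, besides $x\in X$. Each worst-case problem needs only two LMIs of order $L+1$, besides $a\in U$.

### 3.2 A necessary condition for conic representability

Let $O\subset\mathbb R^n$ be an open ball and let $\varphi:O\to S$ be a polynomial map. A *slack* is a function $\ell\circ\varphi$ on $O$, where $\ell$ is affine and nonnegative on $S$.

The next lemma is the obstruction of Scheiderer (2018), in the analytic style of Fawzi (2021). Part (i) adds cones of small dimension. We include a full proof.

**Lemma 1**

*(i) If $S$ is $r$-representable, there is a point $y_0\in O$ with the following property. Every quartic form $p$ for which $p(y-y_0)$ is a slack is an SOS plus finitely many nonnegative quartic forms, each depending on at most $r$ linear forms.*

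*(ii) If $S$ is SDr, there is a point $y_0\in O$ with the following property. Every polynomial $g$ for which $g((y-y_0)/\varepsilon)$ is a slack for all $\varepsilon>0$ is SOS.*

**Proof.** Let $S=\{x:\exists u,\ z(x,u)\in K\}$. Replace $K=\prod_jK_j$ by its smallest face that contains all feasible values of $z$. This face is a product of faces of the $K_j$. A face of a semidefinite cone is isomorphic to a semidefinite cone. A face of another factor is its intersection with a subspace, so it is definable and has dimension at most $r$.

After this replacement, some feasible value of $z$ lies in the relative interior of $K$. By conic duality, each affine $\ell$ that is nonnegative on $S$ satisfies
$$\ell(x)=\alpha_0+\sum_j\langle\alpha_j,z_j(x,u)\rangle$$
for all feasible $(x,u)$, with $\alpha_0\ge0$ and $\alpha_j\in K_j^*$.

We use two facts on o-minimal structures (van den Dries 1998): definable families of nonempty sets have definable selections, and definable functions are $C^4$ on a dense open set. Select $u(y)$ such that $(\varphi(y),u(y))$ is feasible, and put $\beta_j(y)=z_j(\varphi(y),u(y))$. For the semidefinite factors, let $R_j=\beta_j^{1/2}$. Choose $y_0$ in an open set on which all $\beta_j$ and $R_j$ are $C^4$, and on which each Jacobian $D\beta_j$ has constant rank. Every slack has the form
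$$\alpha_0+\sum_js_j(y),\qquad s_j(y)=\langle\alpha_j,\beta_j(y)\rangle\ge0.\tag{4}$$
For the semidefinite factors, $s_j=\|\alpha_j^{1/2}R_j\|_F^2$.

(i) Let (4) equal $p(y-y_0)$. Then $\alpha_0=0$ and $0\le s_j(y_0+w)\le p(w)$. By Taylor's theorem, the limit
$$p_j(w)=\lim_{\varepsilon\downarrow0}\varepsilon^{-4}s_j(y_0+\varepsilon w)$$
exists and is a nonnegative quartic form. Moreover, $p=\sum_jp_j$.

For a semidefinite factor, each entry of $\alpha_j^{1/2}R_j(y_0+w)$ is $O(|w|^2)$. Hence $p_j$ is the sum of the squares of the quadratic Taylor terms of these entries.

For another factor, the constant rank theorem gives $s_j=\tilde s\circ\pi$ near $y_0$. Here $\pi$ is a $C^4$ submersion into a space of dimension at most $r$, with $\pi(y_0)=0$. Composing with a local section of $\pi$ shows that $\tilde s$ is $C^4$ and vanishes to order four at $0$. Therefore $p_j(w)$ depends only on $D\pi(y_0)w$.

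(ii) Now all factors are semidefinite and the selection is semialgebraic. We may therefore choose $y_0$ such that all $R_j$ are analytic near $y_0$. Let $V$ be the space of germs at $y_0$ spanned by $1$ and the entries of the $R_j$. By (4), every slack is a sum of squares of elements of $V$, on a fixed neighborhood of $y_0$.

Using the filtration by order of vanishing, choose a basis $e_i$ of $V$ whose lowest order Taylor forms $e_i^0$ are linearly independent. Let $k_i=\deg e_i^0$. The functions $e_i^\varepsilon(w)=\varepsilon^{-k_i}e_i(y_0+\varepsilon w)$ converge uniformly to $e_i^0$ on the unit ball. For small $\varepsilon$, on this ball,
$$g=(e^\varepsilon)^TQ_\varepsilon e^\varepsilon\quad\text{with }Q_\varepsilon\succeq0.$$
Integrate this identity over the ball. The Gram matrix of the $e^\varepsilon_i$ has a positive definite limit, so $Q_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. A limit point $Q$ gives $g=(e^0)^TQe^0$, which is SOS. ■

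### 3.3 A cubic constraint without a conic counterpart

The construction starts from a quartic form that is strongly positive, yet does not decompose as in Lemma 1(i). The following lemma is proved in Appendix A.

**Lemma 2** *For all sufficiently large $n$, there is a symmetric bilinear map $b:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $|b(y,h)|\le|y||h|$ such that*
$$p(w)=36|w|^4-|b(w,w)|^2\tag{5}$$
*is not an SOS plus finitely many nonnegative quartic forms that each depend on at most $n^{1/8}$ linear forms.*

Fix such a map $b$. Extend it linearly to symmetric matrices by $b(yy^T)=b(y,y)$. Then $|b(Y)|\le\operatorname{tr}Y$ for $Y\succeq0$.

Define a linear map $P$ on symmetric matrices by $P(yy^T)=\frac12\nabla^2p(y)$. We have
$$p(y-a)=p(y)-a^T\nabla p(y)+a^TP(yy^T)a-y^T\nabla p(a)+p(a).\tag{6}$$
Differentiating (5) gives
$$a^TP(yy^T)a=72|y|^2|a|^2+144(y^Ta)^2-2b(y,y)^Tb(a,a)-4|b(y,a)|^2\ge66|y|^2|a|^2.$$
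Therefore
$$P(\Delta)\succeq66(\operatorname{tr}\Delta)I\qquad\forall\Delta\succeq0.\tag{7}$$

The optimization variable is $x=(m,Y,s,t)$, where $m,s\in\mathbb R^n$, $Y$ is a symmetric matrix, and $t\in\mathbb R$. Its domain is the spectrahedron
$$D=\{x:Y\succeq mm^T\}.$$
Let $X_R$ be the set of points of $D$ whose entries all lie in $[-R,R]$. With the abbreviations $\Delta=Y-mm^T$ and $\eta=\operatorname{tr}\Delta$, define
$$f(a,x)=p(m)-t+a^T\big(s-\nabla p(m)\big)-a^TP(\Delta)a+60\eta|m-a|^2+24\eta^2+|b(\Delta)|^2.\tag{8}$$

Let $f_1(a,A,x)$ be obtained from $f$ by replacing $aa^T$ with a matrix $A$, and let
$$U_1=\{(a,A):A\succeq aa^T,\ \operatorname{tr}A\le1\}.$$

**Theorem 2** *Let $n$ be sufficiently large, and let $r=n^{1/8}$.*

*(i) The polynomial $f$ has degrees $(2,3)$ and is concave–convex on $\mathbb R^n\times D$. For every compact convex $U\subset\mathbb R^n$ with nonempty interior and all sufficiently large $R$, the set $S(f,U,X_R)$ is not $r$-representable.*

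*(ii) The polynomial $f_1$ has degrees $(1,3)$ and is concave–convex on $U_1\times D$. For all sufficiently large $R$, the set $S(f_1,U_1,X_R)$ is not $r$-representable.*

*(iii) For such $R$, let $f_1^*$ be the conjugate of $f_1$ over $X_R$. The epigraph of $f_1^*$ over $(a,A)\in U_1$ is not $r$-representable, and neither is its intersection with a sufficiently large box. This intersection is the robust counterpart of a concave–convex constraint of degrees $(3,1)$.*

**Proof.** Consider the cubic polynomial
$$g(m,Y)=12|m|^2\operatorname{tr}Y+24(\operatorname{tr}Y)^2-2b(Y)^Tb(m,m)+|b(Y)|^2.$$
We first show that it is convex on $\{Y\succeq mm^T\}$. Put $\sigma=\operatorname{tr}Y\ge|m|^2$. For a direction $(h,H)$, put $\rho=\operatorname{tr}H$ and $k=b(H)$. Half of the second derivative of $g$ in this direction equals
$$12\sigma|h|^2+24\big(\rho^2+\rho\,m^Th\big)-2b(Y)^Tb(h,h)+\big(|k|^2-4k^Tb(m,h)\big).$$
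Minimizing over $\rho$ and $k$ shows that the last three terms are at least $-6\sigma|h|^2$, $-2\sigma|h|^2$ and $-4\sigma|h|^2$, respectively. So the sum is nonnegative.

Substituting $Y=mm^T+\Delta$ gives
$$g(m,Y)=p(m)+60\eta|m|^2+24\eta^2+|b(\Delta)|^2.\tag{9}$$
In particular, $g\ge0$ on $\{Y\succeq mm^T\}$.

For $a\in\mathbb R^n$, define the affine maps
$$\Phi_a(x)=\big(m-a,\ Y-am^T-ma^T+aa^T\big),$$
$$\ell_a(x)=t-a^Ts+a^TP(Y)a-m^T\nabla p(a)+p(a).$$
The map $\Phi_a$ leaves $\Delta$ unchanged. Combining (6), (8) and (9), we obtain the key identity
$$f(a,x)=g(\Phi_a(x))-\ell_a(x).\tag{10}$$

By (10), $f$ has degree at most three in $x$, and it is convex on $D$ for every $a\in\mathbb R^n$. By (8), it is quadratic in $a$, with coefficient matrix $60\eta I-P(\Delta)$. This matrix is negative semidefinite on $D$ by (7). So $f$ is concave–convex.

Now let
$$\varphi(y)=\big(y,\ yy^T,\ \nabla p(y),\ p(y)\big).$$
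Equations (8) and (6) show that, for all $a$ and $y$,
$$f(a,\varphi(y))=0,\qquad\ell_a(\varphi(y))=p(y-a).\tag{11}$$

(i) Let $O$ be an open ball in $U$, and take $R$ so large that $\varphi(O)\subset X_R$. By (11), $\varphi(O)$ lies in $S=S(f,U,X_R)$. For $x\in S$ and $a\in O$, identity (10) gives
$$\ell_a(x)\ge g(\Phi_a(x))\ge0.$$
Thus $p(y-a)$ is a slack for every $a\in O$. If $S$ were $r$-representable, Lemma 1(i) with $a=y_0$ would contradict Lemma 2.

(ii) The function $f_1$ is affine in $(a,A)$. For $(a,A)\in U_1$, it equals the expectation of $f(\xi,x)$, where $\xi$ is Gaussian with mean $a$ and covariance $A-aa^T$. Hence it is convex on $D$, has degree at most three in $x$, and vanishes at every $\varphi(y)$. The set $U_1$ contains $(a,aa^T)$ for $|a|\le1$. The argument of (i) now applies, with $O$ the open unit ball.

(iii) The epigraph is
$$S'=\{(a,A,u,\tau):\ (a,A)\in U_1,\quad u^Tx-\tau-f_1(a,A,x)\le0\quad\forall x\in X_R\}.$$
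The constraint function is concave and cubic in the uncertain parameter $x$, and affine in $(a,A,u,\tau)$.

Write $\ell_a(x)=\tau_a-u_a^Tx$, and put $\psi(a)=(a,aa^T,u_a,\tau_a)$ for $a$ in the open unit ball $O$. This is a polynomial map with bounded image. By (10), the constraint function at $\psi(a)$ equals $-g(\Phi_a(x))\le0$. So $\psi(O)\subset S'$.

For $y\in O$, the scenario $x=\varphi(y)$ shows that $\tau-u^T\varphi(y)\ge0$ on $S'$. At $\psi(a)$, this affine function equals $p(y-a)=p(a-y)$. Lemma 1(i), applied to $\psi$, again contradicts Lemma 2. The same argument applies to the intersection of $S'$ with any box that contains $\psi(O)$. ■

### 3.4 Consequences for the reformulation approach

Theorems 1 and 2 together give a complete classification by degree.

**Corollary 1** *Let $j,k\ge1$. Consider all concave–convex polynomials of degrees $(j,k)$, in all dimensions, on compact SDr sets $U$ and $X$ with nonempty interior.*

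*If $j,k\le2$, then (RC) is always SDr. Otherwise, for every $r$ there is an instance for which (RC) is not $r$-representable.*

**Proof.** The first claim is Theorem 1. For the second, take $n\ge r^8$ sufficiently large. Use Theorem 2(ii) if $k\ge3$, and Theorem 2(iii) if $j\ge3$. ■

Table 1: Representability for the instances of Corollary 1. A check mark means SDr for all instances. A dash means that, for every $r$, some instance is not $r$-representable.

| Degrees in $(a,x)$ | Nominal constraint | Worst-case problem | Robust counterpart |
|---|---|---|---|
| $(1,1),(1,2),(2,1),(2,2)$ | ✓ | ✓ | ✓ |
| $(1,3),(2,3)$ | ✓ | ✓ | – |
| $(3,1),(3,2),(3,3)$ | ✓ | ✓ | – |

**Extending the solver does not help.** Suppose that a solver accepts all semidefinite cones and a finite list of other cones from one o-minimal structure. By Corollary 1, some cubic robust constraint cannot be stated exactly for this solver, whatever the number of auxiliary variables. This limits every modeling system that produces exact conic counterparts over such a list.

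**The obstruction is not computational hardness.** In Theorem 2(i), with $U$ a ball or a box, a worst-case scenario is found by maximizing a concave quadratic function over $U$. Cutting plane methods therefore apply. The theorem does not exclude approximate conic models, or explicit convex formulations that are not conic.

**The examples are large.** The map $b$ is obtained from random signs, and we have not estimated the smallest admissible $n$. We also leave open whether affine uncertainty over a single ellipsoid can produce a counterexample.

## 4 Classes of Convex Polynomials

We now consider polynomials that are convex on all of $\mathbb R^n$, and ask which classes can be made robust within semidefinite optimization. The right hand side of the constraint may also depend affinely on the uncertain parameters.

**Theorem 3** *Let $\mathcal C$ be a closed SDr convex cone of convex polynomials on $\mathbb R^n$ of bounded degree. Assume that $\mathcal C$ contains all affine functions. Assume also that $g(c+\varepsilon x)\in\mathcal C$ whenever $g\in\mathcal C$, $c\in\mathbb R^n$ and $\varepsilon>0$. Then the following statements are equivalent:*

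*(a) Every nonnegative polynomial in $\mathcal C$ is SOS.*

*(b) For every nonempty compact SDr set $U$, and every polynomial $f$ that is affine in $a$ with $f(a,\cdot)\in\mathcal C$ for all $a\in U$, the following set is SDr:*
$$\{(x,t_0,t):\ f(a,x)\le t_0+a^Tt\quad\forall a\in U\}.\tag{12}$$

**Proof.** Assume (a). A member of $\mathcal C$ minus one of its tangents is a nonnegative member of $\mathcal C$, and hence SOS. So all members are tangentially SOS. Theorem 1, applied to $f(a,x)-t_0-a^Tt$, gives (b).

Assume (b). Let $[x]$ be the vector of monomials up to the degree bound, and let $f(a,x)=a^T[x]$. Let $U$ consist of the coefficient vectors of members of $\mathcal C$ whose entries lie in $[-1,1]$. This set is compact and SDr, so (12) is SDr. Moreover, (12) contains $\varphi(y)=(y,0,[y])$ for all $y$.

Let $g\in\mathcal C$ be nonnegative. A positive multiple of $g$ has a coefficient vector $a\in U$. Then $t_0+a^Tt\ge0$ on (12), and this function equals $a^T[y]$ at $\varphi(y)$. Thus every nonnegative member of $\mathcal C$ is a slack. By invariance, this includes $g((y-y_0)/\varepsilon)$ for all $y_0$ and all $\varepsilon>0$. Lemma 1(ii) shows that $g$ is SOS. ■

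The SOS-convex polynomials of a given degree form a class that satisfies (a). The next example shows that (a) can fail already for quartics.

**Example 2** *With $p$ as in (5), let*
$$G(y)=\begin{pmatrix}p(y)&-\frac12\nabla p(y)^T\\-\frac12\nabla p(y)&P(yy^T)\end{pmatrix},\qquad\mathcal C=\{\langle Z,G(\cdot)\rangle+\text{affine}:\ Z\succeq0\}.$$

*The cone $\mathcal C$ is SDr. By (7), $\langle Z,G(\cdot)\rangle$ is not affine for any nonzero $Z\succeq0$, so $\mathcal C$ is closed. By (6), $(1,a)^TG(y)(1,a)$ equals $p(y-a)$ up to an affine function of $y$. Hence, modulo affine functions, $\mathcal C$ is the closed conic hull of the translates of the convex form $p$. It satisfies the assumptions of Theorem 3 and violates (a).*

*In particular, $G$ is matrix convex on all of $\mathbb R^n$. Its epigraph $\{(y,W):W\succeq G(y)\}$ is not $n^{1/8}$-representable. Indeed, the affine function $(1,a)^TW(1,a)-y^T\nabla p(a)+p(a)$ is nonnegative on the epigraph and equals $p(y-a)$ at $(y,G(y))$. Lemmas 1(i) and 2 therefore apply.*

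Nie (2011) proved that concave polynomial matrix inequalities define SDr sets under an SOS-concavity assumption, or under strict concavity on a compact convex domain. Example 2 shows that matrix concavity alone is not sufficient.

## A Construction of the quartic form

In this appendix we prove Lemma 2. We construct a linear functional $\Lambda$ on quartic forms that is nonnegative on every permitted summand and negative on $p$. It perturbs the Gaussian moments, as is customary in SOS lower bounds for random tensors (e.g., Hopkins et al. 2015). The letters $C$ and $C_1$ denote absolute constants, and $C$ may change between occurrences.

**Random matrices.**Let $A_1,\dots,A_n$ be independent symmetric $n\times n$ matrices, with independent uniform signs on and above the diagonal. Define
$$\kappa=\max_{|u|=|y|=|h|=1}\ \sum_su_s\,y^TA_sh .$$
For fixed unit vectors, this sum is a combination of independent signs whose squared coefficients add up to at most $2$. The unit sphere has a $\frac14$-net with at most $9^n$ points, and $\kappa$ is at most four times the largest absolute value of the sum over three such nets. Hoeffding's inequality gives
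$$\Pr(\kappa>4t)\le2\cdot9^{3n}e^{-t^2/4}.$$
Hence $\mathbb E\kappa^2\le Cn$. Note that $\|A_s\|\le\kappa$ for every $s$.

Next, let
$$Z=\sum_s\big(A_s\otimes A_s-\mathbb E[A_s\otimes A_s]\big).$$
For fixed symmetric matrices $M_s$ of order $d$ and independent signs $\epsilon_s$, the matrix Khintchine inequality (Tropp 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum_s\epsilon_sM_s\Big\|\le\Big(2\log(2d)\,\Big\|\sum_sM_s^2\Big\|\Big)^{1/2}.$$
Symmetrization and this inequality give
$$\mathbb E\|Z\|\le C\sqrt{n\log n}\ \mathbb E\kappa^2\le Cn^{3/2}\sqrt{\log n}.$$
By Markov's inequality, we can fix matrices such that
$$\kappa\le C_1\sqrt n,\qquad\|Z\|\le1/\theta,\qquad\text{where }\theta=\big(C_1n^{3/2}\sqrt{\log n}\big)^{-1}.$$

For symmetric $Y$, we have
$$\mathbb E\operatorname{tr}(A_sYA_sY)=\|Y\|_F^2+(\operatorname{tr}Y)^2-\sum_iY_{ii}^2\ge0.$$
The fixed matrices therefore satisfy
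$$\theta\sum_s\operatorname{tr}(A_sYA_sY)\ge-\|Y\|_F^2.\tag{13}$$
Put $b(y,h)_s=y^TA_sh/(C_1\sqrt n)$. Then $|b(y,h)|\le|y||h|$, as required.

**The functional.**

Let $\gamma$ be a standard Gaussian vector, and define
$$\Lambda(w_iw_jw_kw_l)=\mathbb E[\gamma_i\gamma_j\gamma_k\gamma_l]+\theta\sum_s\big[(A_s)_{ij}(A_s)_{kl}+(A_s)_{ik}(A_s)_{jl}+(A_s)_{il}(A_s)_{jk}\big].$$
The right hand side is symmetric in the four indices, so $\Lambda$ is well defined. For symmetric $Y$,
$$\Lambda\big((w^TYw)^2\big)=(\operatorname{tr}Y)^2+2\|Y\|_F^2+\theta\sum_s\langle A_s,Y\rangle^2+2\theta\sum_s\operatorname{tr}(A_sYA_sY).\tag{14}$$
By (13), this is at least $\theta\sum_s\langle A_s,Y\rangle^2$. In particular, $\Lambda$ is nonnegative on SOS quartic forms.

**The value at $p$.**

Taking $Y=A_s$ gives $\Lambda((w^TA_sw)^2)\ge\theta n^4$. Summing over $s$, we obtain
$$\Lambda\big(|b(w,w)|^2\big)\ge\frac{\theta n^4}{C_1^2}=\frac{n^{5/2}}{C_1^3\sqrt{\log n}}.$$
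Taking $Y=I$ in (14) gives
$$\Lambda(|w|^4)\le n^2+2n+3\theta n^3=(1+o(1))n^2.$$
Hence $\Lambda(p)<0$ for all sufficiently large $n$.

**Forms in few variables.**

Let $q$ be a nonnegative quartic form that depends on at most $n^{1/8}$ linear forms. Write
$$q(w)=\sum_{i,j,k,l\le d}q_{ijkl}\,(e_i^Tw)(e_j^Tw)(e_k^Tw)(e_l^Tw),$$
with symmetric coefficients, orthonormal vectors $e_1,\dots,e_d$, and $d\le n^{1/8}$.

We claim that $|q_{ijkl}|\le C\,\mathbb Eq(\gamma)$. Average $q(\gamma)$ over all coordinates $e^T_\mu\gamma$ with $\mu\notin\{i,j,k,l\}$. The result is a nonnegative polynomial of degree at most four in at most four variables. It has the same mean as $q$, and the same quartic terms in these variables. On this fixed finite-dimensional space, the Gaussian $L^1$ norm bounds all coefficients up to a constant. This proves the claim.

By the Cauchy–Schwarz inequality,
$$\Big|\sum_s(e_i^TA_se_j)(e_k^TA_se_l)\Big|\le\kappa^2.$$
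Consequently,
$$|\Lambda(q)-\mathbb Eq(\gamma)|\le3\theta\kappa^2d^4\max|q_{ijkl}|\le\frac{C}{\sqrt{\log n}}\ \mathbb Eq(\gamma).$$
For all sufficiently large $n$, this gives $\Lambda(q)\ge0$, uniformly in $q$.

A decomposition of $p$ as in Lemma 2 would thus imply $\Lambda(p)\ge0$, whereas $\Lambda(p)<0$. ■
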